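\documentclass[journal,twoside]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\code}{\mathcal{C}}
\newcommand{\field}{\mathbb{F}_q}
\newcommand{\st}{\mathord{\ast}}
\newcommand{\bl}{\mathord{\square}}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{The Input--Redundancy Weight Enumerator\\ of an MDS Code by a Stopped Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\markboth{January 2027}{The input--redundancy weight enumerator of an MDS code}

\maketitle

\begin{abstract}
A short proof is given of the formula of Lobillo, Navarro and G\'omez-Torrecillas for the number of non-zero codewords with prescribed information and redundancy weights in a $q$-ary $[n,k]$ MDS code, $0<k<n$. The rule ``non-zero equals arbitrary minus zero'' is applied to one coordinate after another, and is stopped once the conditions left concern exactly $k$ coordinates or force the zero word. The terms that survive are those of the formula, so no binomial identity is needed. The formula of the same authors for the words in a decoding sphere is also proved, by a single count.
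\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{hen} a block code is used in systematic form, only the errors left in the information symbols reach the user. An analysis of the information--bit error rate therefore asks how the weight of a codeword is shared between the information set and the redundancy part. For an $[n,k]$ code, this is recorded by the \emph{input--redundancy weight enumerator} $A^i_j$, the number of codewords having weight $i$ on the first $k$ coordinates and weight $j$ on the last $\rho=n-k$.

For a $q$-ary maximum-distance-separable (MDS) code with $0<k<n$, the main theorem of Lobillo, Navarro and G\'omez-Torrecillas \cite[Theorem 6]{LNG} states that
\begin{equation}\label{eq:main}
A^i_j=\binom{k}{i}\binom{\rho}{j}\sum_{H=0}^{m-1}(-1)^H\binom{\rho+H-1}{H}(q-1)^{m-H},
\end{equation}
where $m=i+j-\rho$ and $(i,j)\neq(0,0)$. The excluded value $A^0_0=1$ is not given by the sum, and is recorded separately in \cite[Lemma 4]{LNG}. The literature offers three routes to \eqref{eq:main}.
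\begin{enumerate}
\item In \cite{LNG}, the minors of the redundancy matrix are shown to be non-zero, and a recurrence is derived for the nowhere-zero solutions of certain linear systems. Its solution is verified by finite differences and inserted in an inclusion--exclusion formula. The resulting double sum is reduced with the Chu--Vandermonde identity.
\item El-Khamy and McEliece \cite{EM} had earlier found the weight enumerator for any partition of the coordinates, by the M\"obius inversion that gives the classical weight distribution \cite[Chapter 25]{vLW}. This argument is short, but it produces a different sum, with terms $q^s-1$. To reach \eqref{eq:main}, one must still pass between powers of $q$ and powers of $q-1$ and evaluate the binomial sums that appear, see \cite[Appendix B]{LNG}.
\item By Greene's theorem \cite{Greene}, the number of codewords with a given support is, up to sign, a value of a Tutte polynomial, here that of a uniform matroid. The coefficients of this polynomial are obtained from basis activities, or by expanding the rank generating function, see \cite[Equation (18)]{MRR}.
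\end{enumerate}

In this paper, we obtain \eqref{eq:main} term by term, with no intermediate formula to transform and no recurrence whose solution has to be checked. The idea is to stop inclusion--exclusion early. The codewords satisfying conditions on exactly $k$ coordinates can be counted at sight, so nothing is gained by expanding further. Doing so only breaks up the powers of $q-1$, which the second route then has to put together again.

Both ingredients are classical. The expansion rule is the basic step of inclusion--exclusion, and corresponds to deletion--contraction for matroids \cite[Section 2.2]{MRR}. Stopping when one of two tallies reaches its target is the device of the problem of points, which also proves the Chaundy--Bullard identity, see \cite{KS}. Our contribution is only their use as a direct proof of \eqref{eq:main}. None of the cited results is used in the proofs.

Throughout, $\code$ is a linear $[n,k]$ code over any finite field $\field$, with $0<k<n$ and minimum distance $d=\rho+1$, and $t=\floor{\rho/2}$. The support of a word is the set of its non-zero coordinates. Empty sums are zero, $0^0=1$, and $\binom{a}{b}=0$ unless $0\le b\le a$.

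Section \ref{s2} contains the whole proof of \eqref{eq:main}, followed by an example and some consequences. Section \ref{s3} proves the other theorem of \cite{LNG}, which counts the words around a codeword.

\section{Counting codewords}\label{s2}

We need just one property of $\code$, which is standard.

\begin{lem}\label{infoset}
Any values prescribed on any $k$ coordinates are taken by exactly one codeword.
\end{lem}

\begin{IEEEproof}
Distinct codewords agree in at most $n-d=k-1$ places. Hence the restriction to the $k$ coordinates is an injective map between two sets of size $q^k$.
\end{IEEEproof}

A \emph{pattern} is a string of length $n$ made of zeros $0$, stars $\st$ and blanks $\bl$. A word \emph{fits} the pattern if it is zero at the zeros and non-zero at the stars; the blanks impose no condition. Let $[P]$ be the number of \emph{non-zero} codewords that fit $P$. Since an entry is either zero or non-zero,
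\begin{equation}\label{eq:rule}
[\,U\st V\,]=[\,U\bl V\,]-[\,U0V\,]
\end{equation}
for any strings $U$ and $V$ of total length $n-1$.

\begin{thm}\label{main}
Formula \eqref{eq:main} holds for all $0\le i\le k$ and $0\le j\le\rho$ with $(i,j)\neq(0,0)$.
\end{thm}

\begin{IEEEproof}
If $m\le0$, then $0<i+j<d$ and both sides vanish. Let $m\ge1$, and fix one of the $\binom{k}{i}\binom{\rho}{j}$ possible supports. The number of codewords with this support is $[P]$, where $P$ has $\rho+m$ stars and $k-m$ zeros.

Apply \eqref{eq:rule} to the leftmost star of $P$, and repeat in each resulting pattern, stopping as soon as it has $\rho$ blanks or $k$ zeros. Until then at most $(\rho-1)+(m-1)$ stars have been replaced, so a star is always available.

A final pattern with $k$ zeros contributes nothing, by Lemma~\ref{infoset}. The other final patterns, each reached once, are those in which the successive replacements are $\rho-1$ blanks and $H$ zeros in any order, with $0\le H<m$, followed by a last blank. For each $H$ there are $\binom{\rho+H-1}{H}$ of them, all with sign $(-1)^H$. Apart from its blanks, such a pattern has exactly $k$ entries, of which $m-H\ge1$ are stars and the rest are zeros. By Lemma~\ref{infoset}, exactly $(q-1)^{m-H}$ codewords fit it, all of them non-zero. Therefore
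\begin{equation}\label{eq:support}
[P]=\sum_{H=0}^{m-1}(-1)^H\binom{\rho+H-1}{H}(q-1)^{m-H},
\end{equation}
and adding over the supports gives \eqref{eq:main}.
\end{IEEEproof}

For instance, for the codewords of full weight in a $[4,2]$ MDS code, the expansion reads
\begin{align*}
[\st\st\st\st]
&=[\bl\st\st\st]-[0\st\st\st]\\
&=[\bl\bl\st\st]-[\bl0\st\st]-[0\bl\st\st]+[00\st\st]\\
&=[\bl\bl\st\st]-[\bl0\bl\st]-[0\bl\bl\st]\\
&\qquad+[\bl00\st]+[0\bl0\st]+[00\st\st]\\
&=(q-1)^2-2(q-1).
\end{align*}

As \eqref{eq:support} depends only on the size of the support, any other partition of the coordinates is handled at the same time. The case of one block is the weight distribution in the form of \cite[Corollary 9]{LNG}.

\begin{cor}\label{partition}
Split the coordinates into blocks of sizes $n_1,\dots,n_p$. If $w=w_1+\dots+w_p>0$, the number of codewords with weight $w_l$ on the $l$-th block, for every $l$, is
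\begin{displaymath}
\prod_{l=1}^{p}\binom{n_l}{w_l}\cdot\sum_{H=0}^{w-d}(-1)^H\binom{\rho+H-1}{H}(q-1)^{w-\rho-H}.
\end{displaymath}
\end{cor}

\begin{IEEEproof}
The product counts the supports. The sum is \eqref{eq:support} if $w\ge d$, and is zero otherwise.
\end{IEEEproof}

\begin{rem}
Suppose that the expansion is continued until all the $w=\rho+m$ stars have been replaced. Then $\binom{w}{H}$ patterns have $H$ new zeros. By Lemma \ref{infoset}, the number of non-zero codewords that fit each of them is $q^{m-H}-1$ if $H<m$, and zero otherwise. Thus
\begin{displaymath}
[P]=\sum_{H=0}^{m-1}(-1)^H\binom{w}{H}\left(q^{m-H}-1\right),
\end{displaymath}
which gives the classical weight distribution and \cite[Theorem~3]{EM}. So the agreement of \eqref{eq:main} with the earlier formulae, checked by calculation in \cite[Propositions 7 and 8]{LNG}, comes from two ways of stopping one expansion.
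\end{rem}

\begin{rem}
Linearity was not used. The proofs apply to any set of $q^k$ words of length $n$, over an alphabet of $q\ge2$ letters, which has minimum distance $n-k+1$ and contains the zero word. The partition weight enumerator of such codes is known in another form, see \cite[Theorem 2]{Alderson} and the references there.
\end{rem}

\section{Decoding spheres}\label{s3}

A bounded distance decoder returns the codeword $c$ exactly when the received word is within distance $t$ of $c$. Let us say that a word has \emph{type} $(r_1,r_2)$ if it has weight $r_1$ on the information set and $r_2$ on the redundancy part. The next formula is \cite[Theorem 10]{LNG}. It is derived there, following \cite{DMV}, in four cases given by the signs of $r_1-c_1$ and $r_2-c_2$. If the support of the received word is chosen first, no cases arise.

\begin{thm}\label{sphere}
Let $c$ be a word of type $(c_1,c_2)$, and put
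\begin{align*}
\alpha&=t-|c_1-r_1|-|c_2-r_2|,\\
\beta&=t-c_1+r_1-c_2+r_2.
\end{align*}
The number $N^{(c_1,c_2)}_{(r_1,r_2)}$ of words of type $(r_1,r_2)$ within distance $t$ of $c$ is
\begin{multline*}
\sum_{J=0}^{\alpha}\sum_{I=0}^{\floor{\frac{\beta-J}{2}}}(q-2)^J(q-1)^I\binom{r_1+r_2-I}{J}\\
\cdot\sum_{i=0}^{I}\binom{c_1}{r_1-i}\binom{c_2}{r_2-I+i}\binom{k-c_1}{i}\binom{\rho-c_2}{I-i}.
\end{multline*}
\end{thm}

\begin{IEEEproof}
For a word $y$ of type $(r_1,r_2)$, let $I$ be the number of places where $y$ is non-zero and $c$ is zero, and let $J$ be the number of places where they are both non-zero and different.

Fix $I$ and $J$. The inner sum counts the possible supports of $y$, where $i$ of the $I$ places lie in the information set. Each of these supports meets that of $c$ in $r_1+r_2-I$ places, so the values of $y$ on it can be chosen in $(q-1)^I\binom{r_1+r_2-I}{J}(q-2)^J$ ways.

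The symmetric difference of the two supports has size
\begin{displaymath}
\Delta=I+(c_1+c_2)-(r_1+r_2-I)=2I+t-\beta,
\end{displaymath}
and the distance from $y$ to $c$ is $\Delta+J$. This is at most $t$ if and only if $2I+J\le\beta$. Finally, $\Delta\ge|c_1-r_1|+|c_2-r_2|$, so every such $y$ has $J\le\alpha$.
\end{IEEEproof}

Theorems \ref{main} and \ref{sphere} together give the count of false positives in \cite[Section IV]{LNG}. When the zero word is sent, these are the received words of type $(0,s)$ that lie in no decoding sphere. The spheres are disjoint because $2t<d$, so for $t<s\le\rho$ their number is
\begin{displaymath}
\binom{\rho}{s}(q-1)^s-\sum_{i=1}^{k}\sum_{j=0}^{\rho}A^i_j\,N^{(i,j)}_{(0,s)}.
\end{displaymath}

\end{document}
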